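# Infinite Chains of Kinematic Points That Always Rendezvous

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite chain of cars under a linear pursuit law can fail to rendezvous from bounded initial positions. This paper asks which nonlinear laws never fail. The laws considered are memoryless, Lipschitz, the same for all cars, and based on the relative positions of finitely many neighbours. If such a law always achieves rendezvous and its trajectories are Lyapunov stable in $\ell^\infty$, then it contains a compass: its orthogonal symmetries fix a common nonzero vector. On the line, it must gather closely spaced chains of bounded extent always near the front end or always near the rear end. For strictly cooperative laws on the line, under a monotonicity condition at small spacings, an integral test decides exactly when rendezvous always occurs.

## 1 Introduction

Finitely many cars in cyclic pursuit meet at the average of their starting points. Feintuch and Francis [5] showed that an infinite chain is different. Under serial pursuit, $\dot q_n=q_{n-1}-q_n$, there are initial positions, all equal to 0 or 1, from which a car never settles. Later work has identified the good initial positions for given linear laws. We turn the question around: which laws are good for *all* bounded initial positions?

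Car $n\in\mathbb Z$ has position $q_n\in\mathbb R^d$ and obeys
$$\dot q_n=f(\nabla_nq),\qquad \nabla_nq=(q_{n+k}-q_n)_{0<|k|\le R}.\tag{1}$$
The **law** $f$ is globally Lipschitz, with $f(0)=0$, and the state space is $\ell^\infty$. The law is **universal** if for every $q(0)=x\in\ell^\infty$ there is a point $L(x)\in\mathbb R^d$ such that
$$\lim_{t\to\infty}q_n(t)=L(x)\quad\text{for every }n.$$
Uniformity in $n$ cannot be demanded, since the two ends of a step remain apart at every finite time. The law is **stable** if every trajectory is Lyapunov stable in $\ell^\infty$. Two examples with $d=1$ show what is at issue. We write $y_\pm=\max(\pm y,0)$.

**Example 1.** Let each car pursue only those neighbours that are ahead of it:
$$\dot q_n=(q_{n+1}-q_n)_++(q_{n-1}-q_n)_+.$$
Every position increases and stays below $\sup_kq_k(0)$. The limits form an equilibrium, so they coincide, and $L(x)=\sup_nx_n$. This law is universal, and it is stable (Section 4.1). But it requires the cars to agree on which way is ahead. Finitely many cars need no such compass.

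**Example 2.** Let
$$\dot q_n=\varphi(q_{n+1}-q_n)+\varphi(q_{n-1}-q_n),$$
where $\varphi$ is Lipschitz, strictly increasing, and equal to $y+y^2\log^a(1/|y|)$ near $0$. The linearization is the symmetric chain of [5], which is not universal. It will turn out that the nonlinear law is universal exactly when $a>1$.

Section 3 shows that the features of Example 1 are forced. Every stable universal law singles out a direction (Theorem 1). On the line, its meeting point for closely spaced cars is approximately the supremum, or else approximately the infimum (Theorem 2). Neither result assumes that $f$ is monotone. Section 4 determines how strong the directional bias must be for strictly cooperative laws satisfying a monotonicity condition at small spacings (Theorem 3).

Earlier work is discussed in Section 5, once the results are available for comparison.

## 2 Mathematical Preliminaries

### 2.1 The Flow

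We write $|\cdot|$ for the Euclidean norm, $\|x\|=\sup_n|x_n|$, and $\operatorname{gap}x=\sup_n|x_{n+1}-x_n|$. A point of $\mathbb R^d$ also denotes the corresponding constant sequence.

The flow $\Phi_t$ of (1) commutes with the shift $U$ and with the addition of constants. Hence, for a universal law,
$$L(\Phi_tx)=L(Ux)=L(x),\qquad L(x+a)=L(x)+a.$$
The vector field is also Lipschitz in the weighted norm $\sup_k2^{-|k|}|x_{n+k}|$. Gronwall's inequality therefore gives
$$|(\Phi_tx)_n-(\Phi_ty)_n|\le e^{Ct}\sup_k2^{-|k|}|x_{n+k}-y_{n+k}|.\tag{2}$$
In particular, on bounded sets $\Phi_t$ is continuous for componentwise convergence.

The **mirror** of $f$ is the law $y\mapsto-f(-y)$. It is stable or universal when $f$ is, and its meeting point is $-L(-x)$.

### 2.2 Rich Sequences

For a compact convex set $K\subset\mathbb R^d$ and $\eta>0$, let
$$X(K,\eta)=\{x\in K^{\mathbb Z}:\operatorname{gap}x\le\eta\}.$$
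We give this set the topology of componentwise convergence, in which it is compact and metrizable.

Finite strings taken from its members can be joined to each other, or to a constant $a\in K$, by slow linear interpolation. So the periodic sequences are dense, as are the sequences equal to $a$ outside a finite set. Joining a countable dense family of strings produces a sequence whose shifts are dense. We call such a sequence **rich**.

**Lemma 1.** *Let the law be stable and let $\mathcal B$ be a ball in $\ell^\infty$. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$\|\Phi_t(x+e)-\Phi_tx\|\le\varepsilon\qquad(t\ge0,\ x\in\mathcal B,\ \|e\|\le\delta).$$
*Moreover, $\bigcup_{t\ge0}\Phi_t\mathcal B$ is bounded. If the law is also universal, then $L$ is bounded and uniformly norm-continuous on $\mathcal B$.*

**Proof.** We may take $\mathcal B=K^{\mathbb Z}$, with $K$ a closed ball about $0$. Let $x^*$ be rich in $\mathcal B$, and take $\delta$ from the stability of its trajectory. The inequality then holds for every shift of $x^*$. For fixed $e$ and $t$ it passes to componentwise limits by (2), so it holds on $\mathcal B$. Boundedness follows by going from $0$ to $x$ in steps of size at most $\delta$. Letting $t\to\infty$ gives the assertions about $L$. ∎

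### 2.3 The Generic Meeting Point

**Lemma 2.** *Let the law be universal and let $X=X(K,\eta)$. Then $L$ takes the same value $\mu(X)$ at all rich sequences of $X$, and $L|_X$ is continuous at each of them.*

**Proof.** Baire's theorem says that a pointwise limit of continuous $\mathbb R^d$-valued functions on a compact metric space has a point of continuity. Since $L(x)=\lim_j(\Phi_jx)_0$, the function $L|_X$ has such a point $x^0$. Put $\mu(X)=L(x^0)$. Given $\varepsilon>0$, we have $|L-\mu(X)|\le\varepsilon$ on an open neighbourhood $V$ of $x^0$. The same bound holds on $\bigcup_kU^kV$, which is open and contains every rich sequence. ∎

Feintuch and Francis regard it as anomalous that cars displaced by an $\ell^2$ sequence return to an origin they cannot see. Lemma 2 shows that this anomaly already forces a failure of rendezvous in $\ell^\infty$.

**Corollary 1.** *A law under which every finitely supported initial state converges componentwise to $0$ is not universal. No linear law is universal, and neither is any law in which the cars observe only cars of lower index.*

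**Proof.** Suppose the law is universal and $L$ vanishes on finitely supported sequences. For each $a\in K$, we then have $L=a$ on a dense subset of $K^{\mathbb Z}$. So $\mu(K^{\mathbb Z})=a$ for every $a\in K$, which is absurd.

For a universal linear law, $L$ would be a shift-invariant linear map, bounded by the Banach–Steinhaus theorem. Such a map vanishes on finitely supported sequences. For a universal one-sided law, $L$ would vanish on them because the cars of sufficiently low index never move. ∎

## 3 Stable Laws and the Compass

Throughout this section the law is stable and universal.

By Lemma 2, a suitable finite pattern nearly dictates the meeting point, whatever the rest of the chain in $X$ looks like. The idea is to repeat that pattern periodically and fade it in and out slowly. It still dictates the meeting point, but in finite time it collapses to a slowly varying profile. By stability, that profile inherits its influence.

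### 3.1 Slowly modulated patterns

For a sequence $\theta\in[0,1]^{\mathbb Z}$, we write $\theta z$ for $(\theta_nz_n)$ and $g(\theta)$ for $(g(\theta_n))$. In contrast, $\theta_nz$ is the whole sequence $z$ multiplied by the number $\theta_n$.

**Lemma 3.** *Let $z$ be periodic and $\varepsilon>0$. There are $T,\delta>0$ such that*
$$|(\Phi_T(y+\theta z))_n-y_n-L(\theta_nz)|\le\varepsilon\quad\text{for all }n$$
*whenever $y\in\ell^\infty$ and $\theta\in[0,1]^{\mathbb Z}$ have gap at most $\delta$.*

**Proof.** For $s\in[0,1]$, the sequence $\Phi_t(sz)$ has the period of $z$, so it converges in norm to $L(sz)$. By Lemma 1 the convergence is uniform in $s$. Choose $T$ so that the error is at most $\varepsilon/2$. Now use (2) to compare $y+\theta z$ with the periodic sequence $y_n+\theta_nz$. At index $n$ and time $T$, their trajectories differ by at most $e^{CT}\delta(1+\|z\|)$. This is at most $\varepsilon/2$ for small $\delta$. ∎

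Suppose $0\in K$. Call a pair $(y,\theta)$ **$\delta$-admissible** if

- $y\in X(K,\delta)$ and $\theta\in X([0,1],\delta)$;
- $\theta_ny_n=0$ for all $n$;
- $\theta_{n_0}=1$ for some $n_0$.

**Lemma 4.** *Let $0\in K$ and $X=X(K,\eta)$. Put $g(s)=\mu(sX)$ for $0\le s\le1$. For every $\varepsilon>0$ there is $\delta>0$ such that all $\delta$-admissible pairs satisfy*
$$|L(y+g(\theta))-g(1)|\le\varepsilon.$$

**Proof.** Let $x^*$ be rich in $X$. Then $sx^*$ is rich in $sX$, so $g(s)=L(sx^*)$, a continuous function of $s$.

Choose periodic $z^j\in X$ tending to $x^*$. After multiplying them by $1-1/j$, we may assume $\operatorname{gap}z^j<\eta$. By Lemma 2, $L(sz^j)\to g(s)$ for each $s$. By Lemma 1 this convergence is uniform in $s$.

Let $V$ be an open neighbourhood of $x^*$ in $X$ on which $|L-g(1)|\le\varepsilon/2$. Choose $\rho>0$ so that $|L(u)-L(u')|\le\varepsilon/2$ whenever $\|u\|\le\max_{a\in K}|a|+\max|g|$ and $\|u-u'\|\le\rho$. Fix $z=z^j\in V$ with $|L(sz)-g(s)|\le\rho/2$ for all $s$.

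Let $(y,\theta)$ be $\delta$-admissible and put $x=y+\theta z$. For small $\delta$, Lemma 3 gives $\|\Phi_Tx-y-g(\theta)\|\le\rho$. Since $L(\Phi_Tx)=L(x)$,
$$|L(x)-L(y+g(\theta))|\le\varepsilon/2.$$

Each $x_n$ equals $y_n$ or $\theta_nz_n$, so it lies in $K$. Also $\operatorname{gap}x\le\operatorname{gap}z+\delta(1+\|z\|)$. Hence $x\in X$ for small $\delta$. Finally,
$$|x_n-z_n|\le|n-n_0|\,\delta(1+\|z\|).$$
After a shift by a multiple of the period of $z$, the index $n_0$ lies in a fixed finite set. So for small $\delta$ a shift of $x$ belongs to $V$, and $|L(x)-g(1)|\le\varepsilon/2$. ∎

### 3.2 A direction is singled out

An orthogonal matrix $S$ is a **symmetry** of the law if $f((Sy_k)_k)=Sf((y_k)_k)$ for all arguments. A car whose coordinate frame is turned by $S$ then behaves no differently.

**Theorem 1.** *For every stable universal law in $\mathbb R^d$, there is a nonzero vector fixed by all its symmetries. In particular, no such law is odd, and for $d\ge2$ none is invariant under all rotations.*

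**Proof.** Suppose only $0$ is fixed. Let $K$ be the unit ball, and let $x^*$ be rich in $X=K^{\mathbb Z}$. For every symmetry $S$, the sequence $Sx^*$ is also rich. Therefore
$$Sg(s)=L(sSx^*)=g(s),$$
and so $g\equiv0$.

By Lemma 4 there is $\delta>0$ such that $|L(y)|\le1/4$ for every $y\in X(K,\delta)$ that vanishes on a half-line. Indeed, a half-line has room for an admissible $\theta$.

Let $e$ be a unit vector, and let $y$ be a slow linear ramp from $0$ on a left half-line to $e$ on a right half-line. The bound applies to both $y$ and $y-e$. Thus $|L(y)|\le1/4$ and $|L(y)-e|\le1/4$, a contradiction. ∎

For $d\le2$ there is no further obstruction. A subgroup of $O(2)$ that fixes a nonzero vector is trivial or generated by one reflection. In suitable coordinates that reflection exchanges the two axes, so it is a symmetry of Example 1 applied to each coordinate.

### 3.3 Closely spaced cars on a line meet at an end

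**Theorem 2.** *For a stable universal law with $d=1$, one of the following holds.*

1. *For all $h,\varepsilon>0$ there is $\eta>0$ such that $|L(x)-\sup_nx_n|\le\varepsilon$ for every $x\in X([0,h],\eta)$.*
2. *The same statement holds with $\inf$ in place of $\sup$.*

**Proof.** *Step 1: closely spaced chains do not overshoot.* We claim that, given $h,\varepsilon>0$, every periodic $z\in X([0,h],\eta)$ satisfies $-\varepsilon\le L(z)\le h+\varepsilon$ once $\eta$ is small.

By passing to the mirror law, it suffices to prove the upper bound. If it fails, then after a translation there are periodic $z\in[-h,0]^{\mathbb Z}$ with arbitrarily small gap and $L(z)>\varepsilon$. We shall use them to push a chain arbitrarily far.

Let $\beta$ bound $|z_n-L(z)|$ over all $z\in[-h,0]^{\mathbb Z}$ and all $n$. The set
$$\mathcal R=\bigcup_{t\ge0}\Phi_t\big([0,2\beta+1]^{\mathbb Z}\big)$$
is forward invariant, and it is bounded by Lemma 1. Call $b$ *attainable* if the norm distance from $y$ to $\mathcal R$ tends to $0$ as $\eta\to0$, uniformly over $y\in X([0,b],\eta)$. The number $2\beta+1$ is attainable. We show that if $b\ge2\beta+1$ is attainable, then so is $b+\varepsilon$. This contradicts the boundedness of $\mathcal R$.

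Let $\rho>0$. By attainability and Lemma 1, there is $\eta>0$ such that all trajectories starting in $X([0,b],\eta)$ stay within $\rho$ of $\mathcal R$. Fix a periodic $z$ as above with $\operatorname{gap}z<\eta$. For $y\in X([0,b+\varepsilon],\eta')$, define
$$\theta_n=\min\{1,(y_n-\beta)_+\},\qquad x_n=y_n-L(\theta_nz)+\theta_nz_n.$$
Then $x_n\in[0,b]$ in each of three cases:

- If $y_n\le\beta$, then $x_n=y_n$.
- If $\beta\le y_n\le\beta+1$, then $0\le x_n\le2\beta+1$.
- If $y_n\ge\beta+1$, then $y_n-\beta\le x_n\le y_n-\varepsilon$.

As $\eta'\to0$, the gaps of $\theta$ and of $(y_n-L(\theta_nz))_n$ tend to $0$, uniformly in $y$. So for small $\eta'$ we have $x\in X([0,b],\eta)$, and Lemma 3 gives $\|\Phi_Tx-y\|\le\rho$. Hence $y$ is within $2\rho$ of $\mathcal R$. This proves the claim.

*Step 2: a functional equation.* Let $x^\eta$ be rich in $X([0,1],\eta)$. For $h\ge0$, put
$$\gamma_\eta(h)=L(hx^\eta)=\mu\big(hX([0,1],\eta)\big).$$
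By Lemma 1 and the Arzelà–Ascoli theorem, there are $\eta_j\to0$ such that $\gamma_{\eta_j}$ converges locally uniformly to a continuous function $\gamma$. Step 1, Lemma 2 and the density of periodic sequences give $0\le\gamma(h)\le h$.

Fix $h,\varepsilon>0$. Apply Lemma 4 to $X([0,h],h\eta_j)$ with $j$ large, and use the uniform continuity of $L$ to replace $\gamma_{\eta_j}$ by $\gamma$. We obtain $\delta>0$ such that
$$|L(y+\gamma(h\theta))-\gamma(h)|\le\varepsilon\tag{3}$$
for all $\delta$-admissible pairs with $K=[0,h]$.

Write $\gamma^*(h)=\max_{[0,h]}\gamma$. We claim that
$$\gamma(\gamma^*(h))=\gamma(h).\tag{4}$$
Let $b=\gamma^*(h)\le h$. The case $b=0$ is trivial. Otherwise choose $i$ so large that $b\eta_i\le\delta$ and $|\gamma_{\eta_i}(b)-\gamma(b)|\le\varepsilon$.

By Lemma 2, $|L-\gamma(b)|\le2\varepsilon$ on a nonempty open subset $V$ of $Y=X([0,b],b\eta_i)$. Take a finitely supported $y\in V$. Let $\theta$ be a tent of height 1, with slope so small that $\operatorname{gap}\theta\le\delta$ and $\gamma(h\theta)\in Y$. If the tent is placed far enough away, then $(y,\theta)$ is admissible and $y+\gamma(h\theta)\in V$. Now (3) gives $|\gamma(b)-\gamma(h)|\le3\varepsilon$, which proves (4).

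Choose $h'\le h$ with $\gamma(h')=\gamma^*(h)$. Then $\gamma^*(h')=\gamma^*(h)$, so (4) gives $\gamma(h)=\gamma(h')=\gamma^*(h)$. Thus (4) says that $\gamma\circ\gamma=\gamma$.

*Step 3: the two alternatives.* The sequence $1-x^\eta$ is also rich. So along the same $\eta_j$, the mirror law has the limit function $\tilde\gamma(h)=h-\gamma(h)$. By Step 2, $\tilde\gamma\circ\tilde\gamma=\tilde\gamma$ as well.

Both functions are continuous, vanish at $0$, and equal the identity on their ranges. If neither vanished identically, both would equal the identity near $0$. This is impossible, because their sum is the identity. Passing to the mirror law if necessary, we assume $\gamma\equiv0$ and prove alternative 2.

By (3), $|L(y)|\le\varepsilon$ for every $y\in X([0,h],\delta)$ that vanishes on an interval long enough to carry an admissible tent. Let $x\in X([0,h],\eta)$, translated so that $\inf_nx_n=0$. Put $y=(x-\rho)_+$, where $\rho>0$ is chosen by Lemma 1, independently of $x$, so that $|L(x)-L(y)|\le\varepsilon$. The sequence $y$ vanishes within distance $\rho/(2\eta)$ of any index at which $x_n<\rho/2$. Hence $|L(x)|\le2\varepsilon$ once $\eta$ is small. ∎

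## 4 Cooperative Chains

From now on $d=1$. A law is **strictly cooperative** if

- $f$ is nondecreasing in every argument;
- for $k_0=1$ or $k_0=-1$, it is strictly increasing in $y_{k_0}$;
- near the origin, its difference quotients in $y_{k_0}$ are at least some $2\lambda>0$.

Both serial pursuit and the symmetric chain of [5] are of this kind.

An evenly spaced chain, $q_n=np$, moves rigidly with velocity $H(p)=f((kp)_k)$. We measure this drift against $p^2$ by putting
$$\omega_\pm(\sigma)=e^{2\sigma}H(\pm e^{-\sigma}).$$
For $A,B>0$, let $\kappa$ be the reciprocal of the logarithmic mean:
$$\kappa(A,B)=\int_0^1\frac{ds}{sA+(1-s)B}=\frac{\log A-\log B}{A-B},\qquad\kappa(A,A)=\frac1A.$$
It is symmetric and decreasing in each variable. For $A\ge B$,
$$\frac{1+\log(A/B)}{2A}\le\kappa(A,B)\le\frac{1+\log(A/B)}{A}.\tag{5}$$

**Theorem 3.** *Consider a strictly cooperative law for which $\omega_+$ and $\omega_-$ are monotone for large $\sigma$. It is universal if and only if $\omega_+$ and $\omega_-$ both tend to $+\infty$ or both tend to $-\infty$, and*
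$$\int^\infty\kappa\big(|\omega_+(\sigma)|,|\omega_-(\sigma)|\big)\,d\sigma<\infty.\tag{6}$$
*The meeting point is then $\lim_{t\to\infty}\sup_nq_n(t)$ in the first case and $\lim_{t\to\infty}\inf_nq_n(t)$ in the second.*

When $H$ is even, (6) reads $\int_0p\,dp/|H(p)|<\infty$. This settles Example 2, where $\omega_\pm=2\sigma^a$. The next example shows that the logarithmic mean cannot be replaced by the smaller or the larger of the two drifts.

**Example 3.** Let $f=y_1+y_{-1}+g_+(y_1)+g_-(y_{-1})$, where $g_\pm$ are nondecreasing, Lipschitz, and zero on $(-\infty,0]$. Then $H(\pm p)=g_\pm(p)$ for $p>0$. Choose $g_+$ so that $\omega_+=\sigma\log^{3/2}\sigma$ for large $\sigma$.

If $\omega_-=\sigma$, the law is universal, although the choice $\omega_+=\omega_-=\sigma$ would fail. If $\omega_-=\sqrt\sigma$, the integrand in (6) has order $1/(\sigma\sqrt{\log\sigma})$. The law is then not universal, although $1/\omega_+$ is integrable.

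### 4.1 Comparison and flattening

**Lemma 5.** *Let $f$ be nondecreasing in every argument and let $q$ be a solution. Let $u_n(t)$, $t\ge t_0$, be $C^1$ in $t$ and uniformly bounded above on bounded time intervals. Suppose $u(t_0)\le q(t_0)$, and $\dot u_n\le f(\nabla_nu)$ whenever $u_n>q_n$. Then $u\le q$ for $t\ge t_0$. The corresponding statement holds with all inequalities reversed.*

**Proof.** Put $w=(u-q)_+$. Where $w_n>0$, every component of $\nabla_nu-\nabla_nq$ is at most $\|w\|$, so $\dot w_n\le C\|w\|$. Gronwall's inequality gives $w=0$. ∎

Thus $\Phi_t$ preserves order. Since it commutes with the addition of constants, it is nonexpansive in $\ell^\infty$, and the law is stable. Also, $\sup_nq_n(t)$ is nonincreasing and $\inf_nq_n(t)$ is nondecreasing.

**Lemma 6.** *Under a strictly cooperative law, $\operatorname{gap}q(t)\to0$ for every $q(0)\in\ell^\infty$.*

**Proof.** Suppose $a=\limsup_{t\to\infty}\sup_n(q_{n+1}-q_n)>0$. Positions and velocities are bounded. So suitable translates of $q$ in $n$ and $t$ converge to a bounded solution $\bar q$, defined for all real $t$, whose differences $g_n=\bar q_{n+1}-\bar q_n$ satisfy $g_n\le a$ and $g_0(0)=a$.

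If $g_n(0)=a$, then $\dot g_n(0)=0$, that is, $f(\nabla_{n+1}\bar q)=f(\nabla_n\bar q)$ at time $0$. The $k$th arguments differ by $g_{n+k}(0)-a\le0$. Strict monotonicity forces $g_{n+k_0}(0)=a$. By induction $\bar q(0)$ is unbounded, a contradiction. The mirror law handles differences of the opposite sign. ∎

### 4.2 Self-similar profiles

Let $u(r)$ be a $C^3$ function of a real variable, sampled at the integers. If $u'(n)$ and $u''(n)$ are small, then Taylor's formula and strict cooperativity give
$$f(\nabla_nu)=H(u'(n))+D\,u''(n)+O\Big(\max_{|r-n|\le R}|u'''(r)|\Big).\tag{7}$$
Here $D$ depends on $u$ and $n$, but it lies in a fixed interval $[\lambda,\Lambda]$. We take $\Lambda\ge1$.

Our comparison functions will be built from
$$v(r,t)=m(\tau)-W(\xi,\tau),\qquad\xi=r/\sqrt t,\quad\tau=\log t.$$
Let $A,B\ge1$ be nondecreasing $C^1$ functions of $\tau$. Differentiation gives
$$t\big[v_t-Dv_{rr}-A(v_r)_+^2-B(v_r)_-^2\big]=m'+E,\tag{8}$$
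where
$$E=DW_{\xi\xi}+\tfrac12\xi W_\xi-Q-W_\tau,\qquad Q=A(W_\xi)_-^2+B(W_\xi)_+^2.$$

**Lemma 7.** *There are constants $c,C>0$ and profiles $W\ge0$ as follows. The bounds on $E$ hold for all $\xi$, $\tau$ and all $D\in[\lambda,\Lambda]$.*

1. *If $A'\le A$ and $B'\le B$, there is a profile with $E\le C\kappa(A,B)$. Its second and third $\xi$-derivatives are bounded, it tends to $\infty$ as $|\xi|\to\infty$, and $W(0,\tau)\le C(1/A+1/B)$.*
2. *There is a profile with $E\ge c\,\kappa(A,B)$ whose first three $\xi$-derivatives are bounded.*
3. *If $B$ is constant, there is a strictly increasing profile $W(\xi)$ with $E\ge0$ and $W(-\infty)=0$, whose first three derivatives are bounded.*

**Proof.** The profiles in (1) and (2) will be unchanged on exchanging $A$ with $B$ and $\xi$ with $-\xi$. In estimating $E$ at a given $\tau$, we may therefore assume $A\ge B$.

(1) Let $\zeta_0$ be smooth and increasing, equal to $e^{-\xi^2/(8\Lambda)}$ for $\xi\le-1$ and to $\xi$ for $\xi\ge1$. Put $\zeta=J\zeta_0$, with $J$ a constant to be chosen, and
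$$Z(\xi)=\int_{-\infty}^\xi\zeta,\qquad P=\Lambda\zeta'+\tfrac12\xi\zeta+Z.$$
For $\xi\le-1$ we have $Z\le4\Lambda\zeta/|\xi|$, and hence $P\le(4\Lambda/|\xi|-|\xi|/4)\zeta$. So $P\le0$ for $\xi\le-\xi_0$, where $\xi_0=4\sqrt\Lambda$. On $[-\xi_0,\infty)$ the ratio $P/\zeta^2$ is bounded by a constant times $1/J$. Fix $J$ so that $P\le\zeta^2/4$ everywhere.

Define
$$W=\frac{Z(\xi)}B+\frac{Z(-\xi)}A.$$
Then $W_\xi=w_1-w_2$, where $w_1=\zeta(\xi)/B$ and $w_2=\zeta(-\xi)/A$. Since $W_{\xi\xi}\ge0$ and $-W_\tau\le W$,
$$E\le\frac{P(\xi)}B+\frac{P(-\xi)}A-Q.$$

Suppose $\xi\ge-\xi_0$. Then $P(-\xi)\le C$ and $w_2\le C/A$. Also
$$Q\ge B(w_1-w_2)^2\ge\tfrac12Bw_1^2-Bw_2^2\ge\frac{P(\xi)}B-\frac CA.$$
Hence $E\le C/A$.

Suppose $\xi<-\xi_0$. Then $E\le Aw_2^2/4-Q$. If $w_1\le w_2/2$, this is at most $0$. Otherwise $e^{-\xi^2/(8\Lambda)}\ge B/(2A)$, and
$$E\le\frac{J^2\xi^2}{4A}\le\frac{2\Lambda J^2\log(2A/B)}A.$$
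In every case (5) gives $E\le C\kappa$. The other properties follow from the formula for $W$.

(2) Let $N$ be the standard normal distribution function. This time put $\zeta(\xi)=\delta N(\xi/\sqrt\lambda)$, with $\delta$ small, and $Z=\int_{-\infty}^\xi\zeta$. For $\xi<0$, the Gaussian tail bound gives $|\xi|\zeta\le\lambda\zeta'$. So $\lambda\zeta'+\xi\zeta/2$ is positive and at least $|\xi|\zeta/2$ on the whole line. Consequently
$$\lambda\zeta'+\tfrac12\xi\zeta\ge c_1(1+|\xi|)\zeta,\tag{9}$$
with $c_1>0$ independent of $\delta$.

Define
$$W=\frac\beta BZ(\xi)+\frac\alpha AZ(-\xi),$$
where
$$\alpha=\sqrt{1+\log(1+A/B)},\qquad\beta=\sqrt{1+\log(1+B/A)}.$$
The coefficients $\alpha/A$ and $\beta/B$ decrease in both $A$ and $B$. Hence they are bounded, and $W_\tau\le0$. Using (9) and $\zeta\le\delta$, we get
$$E\ge\frac\beta B\zeta(\xi)\big[c_1(1+|\xi|)-\beta\delta\big]+\frac\alpha A\zeta(-\xi)\big[c_1(1+|\xi|)-\alpha\delta\big].$$
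Since $A\ge B$, we have $1\le\beta\le2$. So for $\delta\le c_1/4$ the first term is at least $c_1\zeta(\xi)/(2B)$.

If $\xi\le-\alpha\sqrt\lambda$, the second term is at least $\delta(c_1\sqrt\lambda-\delta)\alpha^2/(2A)$, provided $\delta<c_1\sqrt\lambda$.

If $\xi>-\alpha\sqrt\lambda$, then $\zeta(\xi)\ge\delta N(-\alpha)$. Moreover $A/B\ge\frac12e^{\alpha^2-1}$, and $N(-\alpha)e^{\alpha^2}/\alpha^2$ has a positive lower bound for $\alpha\ge1$. So the first term is at least $c_2\delta\alpha^2/A$, with $c_2>0$ independent of $\delta$. The second term is at least $-\delta^2\alpha^2/A$.

For small fixed $\delta$, both cases give $E\ge c\alpha^2/A$. By (5), $E\ge c\kappa$.

(3) Take $W=Z/B$, with $Z$ as in (2). Then (9) gives $E\ge(c_1-\delta)\zeta/B\ge0$. ∎

### 4.3 Sufficiency of the test

Passing to the mirror law replaces $\omega_\pm$ by $-\omega_\mp$. We may therefore assume that $\omega_\pm\to+\infty$ and that (6) holds. For large $\tau$, define
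$$\log A(\tau)=\frac8\tau\int_{\tau/8}^{\tau/4}\log\omega_+(\sigma)\,d\sigma,$$
and define $B$ in the same way from $\omega_-$. Then $A$ is $C^1$ and nondecreasing, and $\omega_+(\tau/8)\le A(\tau)\le\omega_+(\tau/4)$.

Since $f$ is Lipschitz, $\omega_+(\sigma)\le Ce^\sigma$. Hence $A'/A\le(2/\tau)\log\omega_+(\tau/4)\le1$ for large $\tau$. The same facts hold for $B$. It follows that $\kappa(A,B)$ is integrable, and that
$$H(p)\ge Ap_+^2+Bp_-^2\qquad\text{for }|p|\le t^{-1/4}.$$

Let $q$ be a solution, let $M=\lim_{t\to\infty}\sup_nq_n(t)$, and let $\varepsilon>0$. Take $W$ from Lemma 7(1), and $v=m-W$ with $m\le M$.

Where $v>\inf_nq_n(0)$, the value of $W$ is at most $2\|q(0)\|$. Since $W\ge0$, we have $W_\xi^2\le2W\sup|W_{\xi\xi}|$. So at those points $|v_r|\le Ct^{-1/2}\le t^{-1/4}$ for large $t$. Everywhere, $v_{rr}=O(t^{-1})$ and $v_{rrr}=O(t^{-3/2})$. By (7) and (8), at those points
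$$t\big[v_t-f(\nabla_nv)\big]\le m'+C_0\big(\kappa(A,B)+e^{-\tau/2}\big).$$

Choose $m$ so that the right side vanishes and $m(\tau_0)=M-\varepsilon$. If $t_0=e^{\tau_0}$ is large enough, then $m(\infty)\ge M-2\varepsilon$.

The function $v(\cdot,t_0)$ is at most $M-\varepsilon$, and it lies below $\inf_nq_n(0)$ outside a bounded interval. By Lemma 6, at late times there are arbitrarily long strings of consecutive cars above $M-\varepsilon$. So a translate of $q$ in $n$ and $t$ lies above $v$ at time $t_0$. By Lemma 5 it stays above $v$.

Since $A,B\to\infty$, we have $v(n,t)\to m(\infty)$ for every $n$. Thus $\liminf_{t\to\infty}q_n(t)\ge M-2\varepsilon$ for every $n$. As $\varepsilon$ is arbitrary, all cars converge to $M$.

### 4.4 Necessity of the test

Suppose the law is universal. It is stable, so after passing to the mirror law if necessary, alternative 1 of Theorem 2 holds. Applying it to wide tents gives
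$$\sup\{L(x):x\in[0,1]^{\mathbb Z}\text{ finitely supported}\}=1.\tag{10}$$

We bound $L$ from above using $u=e^v$, with $W$ from Lemma 7(2) or 7(3). Suppose that $m'+E\ge0$, that $A,B\ge\Lambda$, and that
$$H(p)\le(A-\Lambda)p_+^2+(B-\Lambda)p_-^2+Ct^{-2}\tag{11}$$
for small $p$ of the signs taken by $v_r$.

Within distance $R$ of a point where $u\le1$, we have $\partial_r^ju=O(t^{-j/2})$ for $j=1,2,3$, with constants independent of $m$. Also $u_r=uv_r$ and $u_{rr}=u(v_{rr}+v_r^2)$. Where $u\le1$ we have $u^2\le u$, so (7), (8) and (11) give, for large $t$,
$$u_t-f(\nabla_nu)\ge\frac ut(m'+E)-C_1t^{-3/2}\ge-C_1t^{-3/2}.$$
Therefore Lemma 5 applies to the upper comparison function $u+2C_1(t_0^{-1/2}-t^{-1/2})$. If $x\in[0,1]^{\mathbb Z}$ has a shift lying below $u(\cdot,t_0)$, then
$$L(x)\le\limsup_{t\to\infty}u(0,t)+2C_1t_0^{-1/2}.\tag{12}$$

Suppose first that $\omega_-$ does not tend to $+\infty$. Being eventually monotone, it is bounded above for large $\sigma$. So (11) holds for small $p\le0$ with a constant $B$. Take $W$ from Lemma 7(3), so that $v_r<0$, and take $m\equiv\varepsilon>0$.

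Then $u(\cdot,t_0)\ge1$ on a left half-line, so (12) applies to every $x$ in (10). Letting $t_0\to\infty$ and $\varepsilon\to0$ gives $L(x)\le e^{-W(0)}<1$. This contradicts (10). Hence $\omega_-\to+\infty$. Reversing the numbering of the cars shows that $\omega_+\to+\infty$ too.

Suppose now that the integral in (6) diverges. For large $\tau$, put
$$A(\tau)=\Lambda+\frac1\tau\int_{2\tau}^{3\tau}\omega_+,\qquad B(\tau)=\Lambda+\frac1\tau\int_{2\tau}^{3\tau}\omega_-.$$
Then (11) holds for small $|p|\ge t^{-2}$ by the monotonicity of $\omega_\pm$. It holds for $|p|\le t^{-2}$ because $H$ is Lipschitz. For large $\tau$,
$$\kappa(A,B)\ge\tfrac12\kappa\big(\omega_+(3\tau),\omega_-(3\tau)\big),$$
so $\kappa(A,B)$ is not integrable.

Take $W$ from Lemma 7(2) and $m'=-c\,\kappa(A,B)$. Then $u\le e^m\to0$. Given $x$ as in (10), choose $m(\tau_0)$ so large that $x\le u(\cdot,t_0)$. Now (12) gives $L(x)\le2C_1t_0^{-1/2}$, which contradicts (10) for large $t_0$. This proves Theorem 3. ∎

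**Corollary 2.** *No strictly cooperative law that is $C^2$ near the origin is universal.*

**Proof.** For such a law, $H(p)=H'(0)p+O(p^2)$. So at least one of $\omega_\pm$ is bounded above for large $\sigma$, and the same holds for the mirror law. The first contradiction with (10) used only this bound. ∎

## 5 Literature review

The $\ell^\infty$ formulation and the example of non-convergence are due to Feintuch and Francis [5], who develop the connection with Borel summability in [6]. Paunonen and Seifert [10, 11] characterize, by Cesàro conditions, the initial states from which linear chains converge in norm, and they obtain rates. Those results fix a linear law and vary the initial state. We know of no earlier study of which laws of the form (1) succeed for every bounded initial state.

The closest precedent for Theorem 3 concerns the equation $u_t=\Delta u+|\nabla u|^a$. Gilding [8] proved that for $0<a<2$ every solution with bounded continuous data converges pointwise to a constant, and he observed that this fails for $a=2$. Souplet [12] proved failure for all $a\ge2$. For chains with $H(p)=|p|^a$ near $0$ and $a\ge1$, Theorem 3 gives the same threshold. It also locates the exact boundary within the critical exponent, and it allows nonlinear diffusion and unequal drifts on the two sides. The exponential substitution in Section 4.4 is a variant of the Hopf–Cole transformation.

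Example 1 is a form of max-consensus; see Cortés [3] for finite networks. Flocchini et al. [7] used a compass to gather finitely many asynchronous robots with limited visibility. In Theorem 1 the motion is synchronous, and the need for a compass comes from the infinite length of the chain.

Several of our tools are standard. Baire category is used in Connor's proof [2] of Steinhaus's theorem that no regular matrix method sums all bounded sequences. The decisive patterns of Lemma 2 are analogous to the blocking words of convergent cellular automata; see Ollinger and Theyssier [9]. The passage from order preservation to nonexpansiveness is due to Crandall and Tartar [4]. Lemma 6, which extends the decay of gaps proved in [5], is a sliding argument in the manner of [1]. To our knowledge, the modulation argument of Section 3 and the logarithmic-mean test are new.

## 6 Conclusion

Nonlinear feedback can make every bounded infinite chain rendezvous. For stable memoryless laws the price is a shared direction, and on the line closely spaced cars must then meet near an end of the chain. For the strictly cooperative laws of Theorem 3, the required bias is only slightly larger than quadratic in the spacing, and (6) measures it exactly.

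We have not determined whether stability can be dropped from Theorems 1 and 2. It also remains open which groups with a fixed vector can be symmetries of a stable universal law when $d\ge3$.
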